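\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title{Maximum Principle with an Information Term for Forward-Backward Stochastic Differential Systems of Mean-Field Type with Observation Noise}
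\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study partially observed optimal control of a mean-field forward-backward system with correlated noises, a controlled observation and a control domain that need not be convex. The coefficients are twice differentiable in the state and are random only through the unobserved noise. The observation drift and the correlation coefficient are bounded, and controls have all moments. We prove a maximum principle with one additional real parameter. Its value $1$ gives the condition of Peng's type. The other values show that the Hamiltonian gap must dominate an information term, for which we give a closed form when the generator and the running cost do not involve the backward integrand of the observation noise. In an example the new condition characterizes the optimality of a given control, whereas the earlier conditions miss the threshold by an arbitrarily large factor. For forward systems without mean field, with bounded controls and an uncontrolled coefficient of the unobserved noise, we also find, under a stability condition, the exact gain from re-optimizing after a chattering variation.
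\end{abstract}

\section{Introduction}

A mean-field model replaces a large interacting population by one representative whose dynamics involve population averages. The maximum principle for such models was obtained in \cite{AD} for convex control domains. For general domains it was obtained in \cite{BDL}, by Peng's method of second-order adjoint processes \cite{Peng}.

Forward-backward stochastic differential equations (FBSDEs) enter control theory through recursive costs. For general control domains we refer to Hu \cite{Hu}, and to Hao and Meng \cite{HM} in the mean-field case. Under partial observation, principles of Peng's type are due to Li and Tang \cite{LT} and Tang \cite{Tang} for forward systems, and to Zheng and Shi \cite{ZS} for FBSDEs with jumps. Recent extensions include \cite{AMM,CQY,CF}. Meng, Shi and Tang \cite{MST} treated a partially observed mean-field FBSDE whose observation depends on the control and on its mean. Their necessary condition is a first-order variational inequality on a convex domain.

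These conditions compare the optimal control with controls that, once the perturbation is over, use the observed path exactly as before. However, a control that acts on the observation changes the meaning of that path, and later decisions can take this into account. This is the dual effect of control \cite{BT}. Dynamic programming captures it in specific models such as \cite{MS}, where the Hamiltonian is quadratic in the sensor gain. The Hamiltonian of \cite{MST} is linear in the observation drift.

Our contribution is a maximum principle for the system of \cite{MST} that takes this effect into account (Theorem \ref{thm:main}). The control domain is any Borel set, the backward equation is vector valued, and the means of all states and of the control may enter. In return we require second derivatives in the state, bounded $h$ and $\sigma_2$, controls with all moments, and coefficients that are random only through the unobserved noise. The result is simplest when the noises are uncorrelated and the generator and running cost do not involve $z_2$ or its mean. If $R$ denotes the multiplier of the observation drift $h$ in the Hamiltonian of \cite{MST}, it then says that the Hamiltonian gap of Peng's type at a control value $v$ is not only nonnegative, but at least
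\begin{equation}\label{eq:intro}
\frac12\,\E^{\bar u}\left[\frac{\big(\E^{\bar u}[R\,(h^v-\bar h)\,|\,\F^Y_t]\big)^2}{-\E^{\bar u}[R\,\bar h\,|\,\F^Y_t]}\right].
\end{equation}
Example \ref{ex} shows that the improvement is strict and that the factor $1/2$ is optimal. For forward systems without mean field, with bounded $U$ and uncontrolled $\sigma_1$, Theorem \ref{thm:exact} gives the exact gain from re-optimizing over any stable family of later strategies. This yields a further necessary condition, in terms of the frequency of near ties between strategies. To our knowledge both information terms are new already for forward systems.

The main idea is to follow a spike variation by running the optimal strategy on a \emph{reweighted} observation path. The reweighting is a reflection of Wiener space, so it preserves all means and requires no regularity of the strategy. Several ingredients are borrowed. The exact difference formula is that of \cite{MY,MST}, the shift of $z$ during a spike is from \cite{Hu}, and the smallness of the means of the first variation is from \cite{BDL}. The inequality $\mathsf d\ge0$ in Theorem \ref{thm:explicit} is the counterpart of an inequality of Zhou for fully observed diffusions. It is presented in \cite[Chapter 5]{YZ}, together with the relations $q=V_{xx}\sigma$ and $V_{xx}\le P$ (in our signs) that suggest the form of \eqref{eq:intro}. The expected maximum in Theorem \ref{thm:exact} has the form of the knowledge gradient of \cite{FPD}.

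Section 2 states the problem and the assumptions. Section 3 derives the variation formula. Section 4 contains the optimality conditions and the example.

\section{Formulation of Problem}

Let $(\Omega,\F,\mathbb P)$ be the completed Wiener space of a two-dimensional Brownian motion $B=(B^1,B^2)=(W,Y)$ on $[0,T]$. The augmented filtrations of $B$, $W$ and $Y$ are $\{\F_t\}$, $\{\F^W_t\}$ and $\{\F^Y_t\}$. We write $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$ and $C$ for constants. For a random vector $\chi$ put
\[
[\chi]=(\chi,\E\chi).
\]
The argument of a coefficient that receives a mean is marked by a prime.

The state $(x,y,z)$, with $z=(z_1,z_2)$, takes values in $\R^n\times\R^m\times(\R^m)^2$. Together with the observation $Y$ it satisfies
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
dx&=b(t,[x,u])\,dt+\sigma_1(t,[x,u])\,dW+\sigma_2(t,[x,u])\,dW^u,& x(0)&=x_0,\\
dy&=f(t,[x,y,z,u])\,dt+z_1\,dW+z_2\,dW^u,& y(T)&=\phi([x(T)]),\\
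dY&=h(t,[x,u])\,dt+dW^u.
\end{aligned}\right.
\end{equation}
Let $\rho=e^\lambda$, where $\lambda(t)=\int_0^th\,dY-\frac12\int_0^th^2dr$, and let $d\mathbb P^u=\rho(T)d\mathbb P$. The cost is
\[
J(u)=\E^u\Big[\int_0^Tl(t,[x,y,z,u])\,dt+\Phi([x(T)])\Big]+\gamma(y(0)).
\]
As in \cite{MST}, the means inside the coefficients are taken under $\mathbb P$.

\begin{definition}
Let $U\subset\R^d$ be a nonempty Borel set. The set $\mathcal A$ of admissible controls consists of the $U$-valued $\{\F^Y_t\}$-predictable processes with $\sup_t\|u(t)\|_r<\infty$ for all $r<\infty$.
\end{definition}

\begin{ass}\label{A1}
The coefficients are defined for $u,u'$ in an open convex set containing $U$. They are predictable, $\phi$ and $\Phi$ are $\F_T$-measurable, and $\gamma$ is deterministic. The following properties concern the arguments other than $(t,\omega)$, and all bounds are uniform in $(t,\omega)$.

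(i) $b,\sigma_1,\sigma_2,h,f,\phi$ are $C^1$, with linear growth and bounded derivatives. The functions $\sigma_2$ and $h$ are bounded.

(ii) $l,\Phi,\gamma$ are $C^1$, with quadratic growth and derivatives of linear growth.

(iii) All coefficients have bounded, jointly continuous second derivatives in $(x,y,z,x',y',z')$.
\end{ass}

\begin{ass}\label{A2}
The coefficients depend on $\omega$ only through $W$.
\end{ass}

Smooth dependence on $Y(t)$ is not excluded, since $Y$ can be made a component of $x$.

\begin{pro}\label{P}
Find $\bar u\in\mathcal A$ with $J(\bar u)=\inf_{u\in\mathcal A}J(u)$.
\end{pro}

We work under $\mathbb P$. Put $X=(x,\lambda)$, $\Theta=(X,y,z)$ and
\begin{gather*}
A=(b-\sigma_2h,-\tfrac12h^2),\qquad \Sigma_1=(\sigma_1,0),\qquad\Sigma_2=(\sigma_2,h),\\
F=f-z_2h,\qquad L=e^\lambda l,\qquad G=e^\lambda\Phi .
\end{gather*}
With $i$ always ranging over $\{1,2\}$, the system and the cost become
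\begin{equation}\label{eq:state}
\left\{\begin{aligned}
dX&=A(t,[X,u])\,dt+\textstyle\sum_i\Sigma_i(t,[X,u])\,dB^i,&X(0)&=(x_0,0),\\
dy&=F(t,[\Theta,u])\,dt+\textstyle\sum_iz_i\,dB^i,&y(T)&=\phi([X(T)]),
\end{aligned}\right.
\end{equation}
\[
J(u)=\E\Big[\int_0^TL(t,[\Theta,u])\,dt+G([X(T)])\Big]+\gamma(y(0)).
\]
On the time interval under consideration, let $|\Theta|_*=\sup|X|+\sup|y|+(\int|z|^2dt)^{1/2}$.

\begin{lemma}\label{lem:est}
(a) Consider a forward or backward equation whose coefficients are uniformly Lipschitz in the unknowns and their means. Perturb its initial or terminal value by $e$, its drift by $e_0$ and, in the forward case, its diffusion by $e_1$. For $r\ge2$, the $L^r$ norm of $|\cdot|_*$ of the change in the solution is at most
\[
C_r\Big\||e|+\int|e_0|\,dt+\Big(\int|e_1|^2dt\Big)^{1/2}\Big\|_r .
\]
(b) Under Assumption \ref{A1}, system \eqref{eq:state} has a unique solution for each $u\in\mathcal A$. All moments of $|\Theta|_*+\sup\rho$ are bounded in terms of the moment bounds of $u$.
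\end{lemma}

\begin{proof}
For $r=2$, part (a) and solvability are the usual results for mean-field equations \cite{BLP}. For $r>2$, regard the means, already estimated, as perturbations, and use the $L^r$ estimates for equations without mean field \cite{BDHPS,YZ}. Part (b) follows because $A,\Sigma_i$ are Lipschitz, $F$ is Lipschitz in $(y,z,y',z')$ with linear growth, and $h$ is bounded.
\end{proof}

A family of random variables $\chi_\eps$ is called $O(a_\eps)$ if $\|\chi_\eps\|_r/a_\eps$ is bounded for \emph{every} $r<\infty$. It is called $o(a_\eps)$ if these ratios tend to zero. By interpolation, an $O(1)$ family that tends to zero in probability is $o(1)$. The letter $K$ denotes any $O(1)$ family, and
\[
s=\sqrt\eps .
\]

\section{A Variation Formulation for the Cost Functional}

Assumption \ref{A1} is in force from now on. Fix $\bar u\in\mathcal A$ with state $\bar\Theta$. A bar on a function means evaluation along $[\bar\Theta,\bar u]$. Define the Hamiltonians
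\[
H^0=L+\la p(t),A\ra+\la k(t),F\ra,\qquad H=H^0+\sum_i\la q_i(t),\Sigma_i\ra,\qquad \Psi=G-\la k(T),\phi\ra .
\]
For a variable $a$ write $D_aH=\bar H_a+\E\bar H_{a'}$, and likewise for $\Psi$. The adjoint equation is
\begin{equation}\label{eq:adj}
\left\{\begin{aligned}
dk&=-D_yH\,dt+\textstyle\sum_i\nu_i\,dB^i,\quad \nu_i=-D_{z_i}H,& k(0)&=-\gamma_y(\bar y(0)),\\
dp&=-D_XH\,dt+\textstyle\sum_iq_i\,dB^i,& p(T)&=D_X\Psi .
\end{aligned}\right.
\end{equation}
One solves first for $k$ and then for $(p,q)$. Both equations are linear with bounded coefficients, so $\sup|k|$, $\sup|p|$ and $\int_0^T(|q|^2+|\nu|^2)dt$ have all moments. In the notation of \cite{MST}, $p=\bar\rho\,(\bar p,\bar r)$ and $k=\bar\rho\,\bar k$, where
\begin{equation}\label{eq:r}
d\bar r=-\bar l\,dt+\bar R_1\,dW+\bar R_2\,dW^{\bar u},\qquad \bar r(T)=\bar\Phi .
\end{equation}

Let $\mathbf\Xi=(\Xi,\Upsilon,Z_1,Z_2)$ solve the matrix linearization of \eqref{eq:state} with the means frozen:
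\begin{equation}\label{eq:lin}
\left\{\begin{aligned}
d\Xi&=\bar A_X\Xi\,dt+\textstyle\sum_i\bar\Sigma_{i,X}\Xi\,dB^i,&\Xi(0)&=\mathrm{Id},\\
d\Upsilon&=\bar F_\Theta\mathbf\Xi\,dt+\textstyle\sum_iZ_i\,dB^i,&\Upsilon(T)&=\bar\phi_X\Xi(T).
\end{aligned}\right.
\end{equation}
Put $\Gamma=\Upsilon\Xi^{-1}$, and define the second-order adjoint process $P$ by
\begin{equation}\label{eq:P}
(\Xi^\top P\,\Xi)(t)=\E\Big[\int_t^T\mathbf\Xi^\top\bar H_{\Theta\Theta}\mathbf\Xi\,dr+\Xi(T)^\top\bar\Psi_{XX}\Xi(T)\,\Big|\,\F_t\Big].
\end{equation}

Along the states considered below, and on segments between them, Assumption \ref{A1} gives, with $\varpi=1+|[z,u]|+|q|$,
\begin{equation}\label{eq:bounds}
|H_X|+|H_{XX}|\le K\varpi^2,\qquad |H_{(y,z)}|+|H_{X(y,z)}|\le K\varpi,\qquad |H_{(y,z)(y,z)}|\le K .
\end{equation}
The same bounds hold with primed variables, and for $H^0$ with $q$ omitted. The variables $|\mathbf\Xi|_*$, $\sup|\Xi^{-1}|$, $\sup|\Gamma|$ and $\sup|P|$ have all moments.

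The prefix $\delta$ denotes the difference from the barred quantity. Let $\cR H=\delta H-\nabla\bar H\cdot[\delta\Theta]$, where $\nabla$ is the gradient in $(\Theta,\Theta')$, and define $\cR\Psi$ in the same way.

\begin{lemma}\label{lem:id}
Let $(\Theta,u)$ satisfy the differential equations in \eqref{eq:state} on $[t_0,t_1]$, with the moment bounds of Lemma \ref{lem:est}(b). Put $\mathcal C=\la p,\delta X\ra+\la k,\delta y\ra$. Then
\[
\E\int_{t_0}^{t_1}\delta L\,dt+\E\,\mathcal C(t_1)-\E\,\mathcal C(t_0)=\E\int_{t_0}^{t_1}\cR H\,dt .
\]
If $t_1=T$ and the terminal condition holds, then $\E\,\mathcal C(T)=\E[\delta G-\cR\Psi]$.
\end{lemma}

\begin{proof}
By It\^o's formula the drift of $\mathcal C$ is $\delta H-\delta L-\la D_\Theta H,\delta\Theta\ra$, and its local martingale part is a martingale. Also $\E\la D_\Theta H,\delta\Theta\ra=\E\big(\nabla\bar H\cdot[\delta\Theta]\big)$. Similarly $\E\la p(T),\delta X(T)\ra=\E[\delta\Psi-\cR\Psi]$, and $\delta\Psi+\la k(T),\delta\phi\ra=\delta G$.
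\end{proof}

For $\tau\in(0,T)$ put $\tau'=\tau+\eps$ and $I=(\tau,\tau']$. Let $K_*=1+\sup_t(\bar\rho+|k|)$. We call $\tau$ \emph{regular} if the following hold as $\eps\downarrow0$.
\begin{itemize}
\item[(R1)] Almost surely, $\eps^{-1}\int_I|\psi(t,\cdot)-\psi(\tau,\cdot)|\,dt\to0$ for $\psi=A,\Sigma_i,F,L$ and for all values of the other arguments.
\item[(R2)] For $\chi=(\bar z,\bar u,q,\nu)$ we have $\E[K_*|\chi(\tau)|^2]<\infty$ and $\E\int_IK_*|\chi(t)-\chi(\tau)|^2dt=o(\eps)$.
\end{itemize}
Almost every $\tau$ is regular. For (R1), use the theorems of Lebesgue and Fubini at rational arguments, and then the local Lipschitz bounds. For (R2), use Lebesgue's theorem for functions with values in $L^2(K_*d\mathbb P)$.

Fix a regular $\tau$. A \emph{test pair} $(v,\kappa)$ consists of $\F^Y_\tau$-measurable variables, where $v$ is $U$-valued with all moments and $\kappa$ is real and bounded. With all processes evaluated at $\tau$, set $c_1=1$, $c_2=\kappa$ and
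\begin{equation}\label{eq:eta}
\eta_i=\Sigma_i(\tau,[\bar X,v])-c_i\bar\Sigma_i,\qquad \zeta_i=c_i\bar z_i+\Gamma\eta_i,\qquad \hat q_i=q_i+\Gamma^\top\nu_i ,
\end{equation}
\begin{equation}\label{eq:Ecirc}
\cE^\circ(\tau;v,\kappa)=\E\Big[H^0(\tau,[\bar X,\bar y,\zeta,v])-\bar H^0+\sum_i\Big(c_i\la\hat q_i,\eta_i\ra+\frac12\la P\eta_i,\eta_i\ra\Big)\Big].
\end{equation}
The expectation is finite by (R2).

We now construct the variation. Take numbers $\alpha_1,\alpha_2>0$ and test pairs $(v_j,\kappa_j)$, $j=1,2$, with
\begin{equation}\label{eq:norm}
\alpha_1+\alpha_2=1,\qquad \alpha_1\kappa_1^2+\alpha_2\kappa_2^2=1 .
\end{equation}
Split $I$ into consecutive left-open intervals $I_j$ of lengths $\alpha_j\eps$. Let $\Delta_{ij}$ be the increment of $B^i$ over $I_j$, and let $c_{ij},\eta_{ij},\zeta_{ij}$ be the quantities \eqref{eq:eta} for $(v_j,\kappa_j)$.

By \eqref{eq:norm}, the functions $1_I$ and $\sum_j\kappa_j1_{I_j}$ have the same norm in $L^2(0,T)$. Let $\mathsf e$ be their normalized difference, with $\mathsf e=0$ if they coincide. Define $S=S_\eps:\Omega\to\Omega$ by
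\[
W\circ S=W,\qquad Y(t)\circ S=Y(t)-2\Big(\int_I\mathsf e\,dY\Big)\int_0^t\mathsf e(r)\,dr .
\]
Given $\F_\tau$, this is the orthogonal reflection of the white noise $dY$ on $I$ that exchanges the two functions. Hence $S$ is an involution that preserves $\mathbb P$, and
\begin{equation}\label{eq:S}
\big(B^i(\tau')-B^i(\tau)\big)\circ S=\sum_jc_{ij}\Delta_{ij}.
\end{equation}
Let $\mathscr G_\eps\supset\F_\tau$ be generated by the increments of $B$ outside $I$. The map $S$ fixes all $\mathscr G_\eps$-measurable variables, and it preserves $\F_t$ and $\F_t^Y$ for $t\ge\tau'$. Therefore the control
\[
u^\eps=\bar u\ \text{ on }[0,\tau],\qquad u^\eps=v_j\ \text{ on }I_j,\qquad u^\eps=\bar u\circ S\ \text{ on }(\tau',T]
\]
is admissible, with moment bounds independent of $\eps$. Let $\Theta^\eps$ be its state.

For the rest of this section we suppose that Assumption \ref{A2} holds, or else that $\kappa_1=\kappa_2=1$, in which case $S$ is the identity. Then composition with $S$ leaves the coefficients and all means unchanged. It also commutes with stochastic integrals over $[\tau',T]$, as one sees on simple integrands. So $\Theta^\eps\circ S$ solves \eqref{eq:state} on $[\tau',T]$ \emph{with the control $\bar u$}, starting from $X^\eps(\tau')\circ S$. Its expected cost on this interval is that of $(\Theta^\eps,u^\eps)$. Accordingly we put
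\[
\delta\Theta=\Theta^\eps\circ S-\bar\Theta\quad\text{on }[\tau',T],\qquad \delta\Theta=\Theta^\eps-\bar\Theta\quad\text{on }[0,\tau').
\]

\begin{lemma}\label{lem:after}
Let $\hat\Delta_{ij}=\Delta_{ij}\circ S$. Then
\begin{equation}\label{eq:jump}
\delta X(\tau')=\sum_{i,j}\eta_{ij}\hat\Delta_{ij}+o(s),\qquad \delta y(\tau')=\sum_{i,j}\Gamma(\tau)\eta_{ij}\hat\Delta_{ij}+o(s),
\end{equation}
\begin{equation}\label{eq:second}
\E\Big[\int_{\tau'}^T\cR H\,dt+\cR\Psi\Big]=\frac\eps2\sum_{i,j}\alpha_j\,\E\la P(\tau)\eta_{ij},\eta_{ij}\ra+o(\eps).
\end{equation}
\end{lemma}

\begin{proof}
On $I$, both $X^\eps$ and $\bar X$ stay within $O(s)$ of $\bar X(\tau)$, and their drifts integrate to $O(\eps)$. By (R1), (R2) and the Burkholder--Davis--Gundy inequality,
\begin{align*}
X^\eps(\tau')&=\bar X(\tau)+\sum_{i,j}\Sigma_i(\tau,[\bar X(\tau),v_j])\Delta_{ij}+o(s),\\
\bar X(\tau')&=\bar X(\tau)+\sum_i\bar\Sigma_i(\tau)\big(B^i(\tau')-B^i(\tau)\big)+o(s).
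\end{align*}
Composing \eqref{eq:S} with $S$ gives $B^i(\tau')-B^i(\tau)=\sum_jc_{ij}\hat\Delta_{ij}$. The first formula in \eqref{eq:jump} follows.

The vector $\hat\Delta$ has the law of $\Delta$ and is independent of $\mathscr G_\eps$. As $\eps\downarrow0$, the fields $\mathscr G_\eps$ increase and generate $\F$ up to null sets. For fixed $\chi\in L^2$ we replace $\chi$ by $\E[\chi|\mathscr G_\eps]$ and obtain
\begin{equation}\label{eq:mix}
\begin{aligned}
|\E[\hat\Delta_{ij}\chi]|&\le s\,\|\chi-\E[\chi|\mathscr G_\eps]\|_2=o(s),\\
\E[\hat\Delta_{ij}\hat\Delta_{i'j'}\chi]&=\eps\,\alpha_j1_{\{(i,j)=(i',j')\}}\E\chi+o(\eps).
\end{aligned}
\end{equation}
On $[\tau',T]$ put $\vartheta_{ij}=\mathbf\Xi\,\Xi(\tau)^{-1}\eta_{ij}$ and $\tilde\Theta=\sum_{i,j}\hat\Delta_{ij}\vartheta_{ij}$. Then $|\E\tilde\Theta|_*=o(s)$. For the continuous components this holds because the first line of \eqref{eq:mix} is uniform on compact subsets of $L^2$. For the $z$ component it follows by dominated convergence in $t$.

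Lemma \ref{lem:est}(a), applied first to $X$ and then to $(y,z)$, gives $|\delta\Theta|_*=O(s)$. The first-order Taylor remainders of $A,\Sigma_i,\phi$ are at most $C|[\delta X]|^2$. That of $F$ is at most $C|[\delta\Theta]|^2+C|\bar z|\,|[\delta X]|^2$. So $\delta\Theta$ satisfies the full linearization of \eqref{eq:state}, including the mean-field terms, up to perturbations $O(\eps)$. The process $\tilde\Theta$ satisfies the same system, with the same initial value, up to perturbations $o(s)$, since its mean is $o(s)$. By Lemma \ref{lem:est}(a) again,
\begin{equation}\label{eq:approx}
\big|[\delta\Theta]-(\tilde\Theta,0)\big|_*=o(s).
\end{equation}
This proves the second formula in \eqref{eq:jump}.

Finally,
\[
\cR H=\int_0^1(1-a)\,\nabla^2H(t,[\bar\Theta+a\,\delta\Theta,\bar u])\big([\delta\Theta],[\delta\Theta]\big)\,da .
\]
By \eqref{eq:bounds}, the time integral of this bilinear form has norm at most $K$ with respect to $|\cdot|_*$. So \eqref{eq:approx} lets us replace its two arguments by $(\tilde\Theta,0)$, at a cost $o(\eps)$. The Hessian converges in measure to the barred Hessian. After division by $\eps$ the integrands are uniformly integrable, by \eqref{eq:bounds} and because $\varpi\le\bar\varpi+|[\delta z]|$ with $\int|[\delta z]|^2dt=O(\eps)$. Hence the Hessian may be replaced by $\bar H_{\Theta\Theta}$. The same argument applies to $\cR\Psi$. The second line of \eqref{eq:mix} and the definition \eqref{eq:P} now give \eqref{eq:second}.
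\end{proof}

\begin{lemma}\label{lem:window}
We have $\int_I|\delta F|\,dt=o(s)$ and
\[
\E\int_I\big(\delta L+\la p(\tau),\delta A\ra+\la k(\tau),\delta F\ra\big)dt
=\eps\sum_j\alpha_j\E\big[H^0(\tau,[\bar X,\bar y,\zeta_{\cdot j},v_j])-\bar H^0(\tau)\big]+o(\eps).
\]
\end{lemma}

\begin{proof}
Let $K_0=1+\bar\rho(\tau)+|k(\tau)|$. This weight is at most $K_*$ and is invariant under $S$. Put $\zeta_i(t)=\zeta_{ij}$ on $I_j$. We have $y^\eps(\tau')=(\bar y(\tau')+\delta y(\tau'))\circ S$ and $\int_I|\bar F|dt=o(s)$. Hence (R2), \eqref{eq:S} and \eqref{eq:jump} give
\[
y^\eps(\tau')=\bar y(\tau)+\sum_i\int_I\zeta_i\,dB^i+e,\qquad \E[K_0|e|^2]=o(\eps).
\]
Let $F^\eps$ be the generator along $(\Theta^\eps,u^\eps)$. The backward equation and the conditional It\^o isometry yield
\begin{equation}\label{eq:z}
\E\Big[K_0\Big(|\delta y(\tau)|^2+\int_I|z^\eps-\zeta|^2dt\Big)\Big]=\E\Big[K_0\Big|e-\int_IF^\eps dt\Big|^2\Big].
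\end{equation}
By Lemma \ref{lem:est}(b), $\int_I|F^\eps|dt=O(s)$, so \eqref{eq:z} is $O(\eps)$. Thus $\int_I|z^\eps|^2dt$ tends to zero in probability, and it is $o(1)$. This improves the bound to $\int_I|F^\eps|dt=o(s)$. Consequently \eqref{eq:z} is $o(\eps)$, and $\sup_I|y^\eps-\bar y(\tau)|=o(1)$.

We now freeze the arguments of $L+\la p(\tau),A\ra+\la k(\tau),F\ra$ along $(\Theta^\eps,u^\eps)$, one group at a time. Let $\Pi^2=\int_I(1+|[z^\eps,u^\eps]|)^2dt$, so that $\Pi=o(1)$ and $\|\Pi\|_2\le Cs$.
\begin{itemize}
\item By \eqref{eq:bounds}, replacing $X^\eps$ by $\bar X(\tau)$ changes the expected integral by at most
\[
\E[O(s)\Pi^2]\le\|O(s)\Pi\|_2\|\Pi\|_2=o(\eps).
\]
\item Replacing $y^\eps$ by $\bar y(\tau)$ changes it by at most $\E[o(1)s\Pi]=o(\eps)$.
\item The gradient in $(z,u,z',u')$ is now bounded by $K+CK_0|[z,u]|$. By \eqref{eq:z} and the Cauchy--Schwarz inequality, replacing $z^\eps$ by $\zeta$ costs $o(\eps)$.
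\item By (R1) and dominated convergence, replacing $t$ by $\tau$ costs $o(\eps)$.
\end{itemize}
The same four steps apply along $(\bar\Theta,\bar u)$. There (R2) takes the place of \eqref{eq:z} and freezes $(\bar z,\bar u)$. Subtracting the two results proves the lemma.
\end{proof}

\begin{theorem}\label{thm:var}
Let Assumption \ref{A1} hold, let $\tau$ be regular and let \eqref{eq:norm} hold. If Assumption \ref{A2} holds, or if $\kappa_1=\kappa_2=1$, then
\[
\lim_{\eps\downarrow0}\frac{J(u^\eps)-J(\bar u)}\eps=\sum_j\alpha_j\,\cE^\circ(\tau;v_j,\kappa_j).
\]
\end{theorem}

\begin{proof}
Composition with $S$ does not change conditional expectations given $\F_\tau$. Hence
\begin{equation}\label{eq:cond}
\E[\delta X(\tau')|\F_\tau]=\E\Big[\int_I\delta A\,dt\Big|\F_\tau\Big],\qquad
\delta y(\tau)=\E\Big[\delta y(\tau')-\int_I\delta F\,dt\Big|\F_\tau\Big].
\end{equation}
By \eqref{eq:jump} and Lemma \ref{lem:window}, $\delta y(\tau)=o(s)$. On $[0,\tau]$ we have $\delta X=0$, and therefore $|\delta\Theta|_*=o(s)$ there. So the Taylor remainders of $H$ on $[0,\tau]$ and of $\gamma$ contribute $o(\eps)$.

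Apply Lemma \ref{lem:id} on $[0,\tau]$ and on $[\tau',T]$, and use $k(0)=-\gamma_y(\bar y(0))$. This gives
\[
J(u^\eps)-J(\bar u)=\E\int_I\delta L\,dt+\E\,\mathcal C(\tau')-\E\la k(\tau),\delta y(\tau)\ra+\E\Big[\int_{\tau'}^T\cR H\,dt+\cR\Psi\Big]+o(\eps).
\]
By \eqref{eq:cond}, the first three terms on the right equal the expression evaluated in Lemma \ref{lem:window} plus
\begin{equation}\label{eq:cross}
\E\la p(\tau')-p(\tau),\delta X(\tau')\ra+\E\la k(\tau')-k(\tau),\delta y(\tau')\ra .
\end{equation}

Let $\bar\Pi^2=\int_I\bar\varpi^2dt$. By \eqref{eq:bounds}, the drifts of $p$ and $k$ integrate over $I$ to at most $K\bar\Pi^2+\E[K\bar\Pi^2]$. Moreover $\|K\bar\Pi^2\|_{3/2}\le\|K\bar\Pi\|_6\|\bar\Pi\|_2=o(s)$. Together with (R2) and \eqref{eq:S}, this shows that
\[
(p,k)(\tau')-(p,k)(\tau)=\sum_{i,j}c_{ij}\,(q_i,\nu_i)(\tau)\,\hat\Delta_{ij}
\]
up to an error whose $L^{3/2}$ norm is $o(s)$. By \eqref{eq:jump} and the independence of $\hat\Delta$ from $\F_\tau$, the sum \eqref{eq:cross} equals $\eps\sum_{i,j}\alpha_j\E[c_{ij}\la\hat q_i,\eta_{ij}\ra]+o(\eps)$. Adding \eqref{eq:second} completes the proof.
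\end{proof}

\section{Main Results}

We first remove the constraint \eqref{eq:norm}. Put $\mu=\la q_2,\bar\Sigma_2\ra+\la\nu_2,\bar z_2\ra$ and, with $\cE^\circ$ as in \eqref{eq:Ecirc},
\[
\cE(\tau;v,\kappa)=\cE^\circ(\tau;v,\kappa)+\frac12\,\E\big[(\kappa^2-1)\mu(\tau)\big].
\]
We call $\cE(\tau;v,1)$ the \emph{Hamiltonian gap}. It is the marginal cost of an ordinary spike, and its nonnegativity is the condition of Peng's type for \eqref{eq:sys}.

\begin{theorem}[\textbf{Necessary Maximum Principle}]\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\bar u$ solve Problem \ref{P}. Then for almost every $\tau\in(0,T)$ and every test pair $(v,\kappa)$,
\begin{equation}\label{eq:MP}
\cE(\tau;v,\kappa)\ge0 .
\end{equation}
For $\kappa=1$, Assumption \ref{A2} is not needed.
\end{theorem}

\begin{proof}
Let $\tau$ be regular. For small $\alpha>0$ apply Theorem \ref{thm:var} with $\alpha_1=\alpha$, $(v_1,\kappa_1)=(v,\kappa)$, $v_2=\bar u(\tau)$ and
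\[
\kappa_2=\Big(\frac{1-\alpha\kappa^2}{1-\alpha}\Big)^{1/2}=1+a,\qquad \Big|a-\frac\alpha2(1-\kappa^2)\Big|\le C\alpha^2 .
\]
Optimality gives
\begin{equation}\label{eq:two}
\alpha\,\cE^\circ(\tau;v,\kappa)+(1-\alpha)\,\cE^\circ(\tau;\bar u(\tau),1+a)\ge0 .
\end{equation}
For the second pair we have $\eta_1=0$, $\eta_2=-a\bar\Sigma_2$, $\zeta_1=\bar z_1$ and $\zeta_2=\bar z_2+a(\bar z_2-\Gamma\bar\Sigma_2)$. Since $D_{z_2}H^0=-\nu_2$, dominated convergence, justified by (R2), yields
\[
\cE^\circ(\tau;\bar u(\tau),1+a)=-\E\big[a\la\nu_2,\bar z_2-\Gamma\bar\Sigma_2\ra+a\la\hat q_2,\bar\Sigma_2\ra\big]+o(\alpha)=-\E[a\mu]+o(\alpha).
\]
Divide \eqref{eq:two} by $\alpha$ and let $\alpha\downarrow0$. If $\kappa=1$, then $\kappa_2=1$ as well, which proves the last assertion.
\end{proof}

\begin{remark}
If no coefficient depends on $(z',u')$, we may replace $(v,\kappa)$ by $(\bar u(\tau),1)$ outside any event of $\F^Y_\tau$. Then \eqref{eq:MP} holds almost surely with $\E[\,\cdot\,|\F^Y_\tau]$ in place of the outer expectations.
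\end{remark}

\begin{remark}
Let $U$ be convex. The derivative of $\cE(\tau;\bar u(\tau)+a(v-\bar u(\tau)),1)$ at $a=0$ is $\E\la D_uH,v-\bar u(\tau)\ra$, because the terms containing $\Gamma$ cancel. Hence \eqref{eq:MP} implies
\[
\big\la\E[\bar H_u|\F^Y_t]+\E\bar H_{u'},\,u-\bar u(t)\big\ra\ge0\qquad\text{for all }u\in U,\ \text{a.e., a.s.}
\]
This is the necessary condition of \cite{MST}, with the derivative in its mean-field term taken in $u'$.
\end{remark}

When the Hamiltonian involves $z_2$ only through $z_2h$, the parameter $\kappa$ can be eliminated. Let $e_{n+1}$ be the last unit vector of $\R^{n+1}$. At time $\tau$ put
\[
\pi=\bar z_2-\Gamma\bar\Sigma_2,\qquad \mathsf R=\hat q_2-P\bar\Sigma_2-\la k,\pi\ra e_{n+1},\qquad \Sigma^v=\Sigma_2(\tau,[\bar X,v])-\bar\Sigma_2,
\]
\[
\mathsf b(v)=\E\big[\la\mathsf R,\Sigma^v\ra\,\big|\,\F^Y_\tau\big],\qquad \mathsf d=-\E\big[\la\mathsf R,\bar\Sigma_2\ra\,\big|\,\F^Y_\tau\big].
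\]

\begin{theorem}[\textbf{Explicit Information Term}]\label{thm:explicit}
In addition to the hypotheses of Theorem \ref{thm:main}, suppose that $f$ and $l$ do not depend on $(z_2,z_2')$. Then for almost every $\tau$ and every $U$-valued $\F^Y_\tau$-measurable $v$ with all moments, we have $\mathsf d\ge0$, $\mathsf b(v)=0$ on $\{\mathsf d=0\}$, and
\begin{equation}\label{eq:info}
\cE(\tau;v,1)\ \ge\ \frac12\,\E\Big[\frac{\mathsf b(v)^2}{\mathsf d}1_{\{\mathsf d>0\}}\Big].
\end{equation}
\end{theorem}

\begin{proof}
Now $\nu_2=\bar hk$ and $\mu=\la\hat q_2,\bar\Sigma_2\ra+\bar h\la k,\pi\ra$. Write $\kappa=1+a$ and $h^v=h(\tau,[\bar x,v])$. Then $\eta_2=\Sigma^v-a\bar\Sigma_2$ and $\zeta_2=\bar z_2+\Gamma\Sigma^v+a\pi$. The integrand of $\cE(\tau;v,1+a)-\cE(\tau;v,1)$ is therefore
\[
-ah^v\la k,\pi\ra+\la\hat q_2,a\Sigma^v-(a+a^2)\bar\Sigma_2\ra-a\la P\bar\Sigma_2,\Sigma^v\ra+\frac{a^2}2\la P\bar\Sigma_2,\bar\Sigma_2\ra+\Big(a+\frac{a^2}2\Big)\mu .
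\]
Since $h$ is the last component of $\Sigma_2$, this equals $a\la\mathsf R,\Sigma^v\ra-\frac12a^2\la\mathsf R,\bar\Sigma_2\ra$. Thus
\begin{equation}\label{eq:quad}
\cE(\tau;v,1+a)=\cE(\tau;v,1)+\E\big[a\,\mathsf b(v)+\tfrac12a^2\mathsf d\big],
\end{equation}
and this is nonnegative by Theorem \ref{thm:main}. The choice $v=\bar u(\tau)$ gives $\mathsf d\ge0$. Next take the bounded variable $a=-\mathsf b(v)/\mathsf d_N$, where $\mathsf d_N=\mathsf d+(1+|\mathsf b(v)|)/N$. We get $\cE(\tau;v,1)\ge\frac12\E[\mathsf b(v)^2/\mathsf d_N]$. Monotone convergence as $N\to\infty$ proves the remaining assertions.
\end{proof}

\begin{remark}\label{rem:R}
Let $\sigma_2=0$. Since $H_{\lambda\lambda}=L$, $\Psi_{\lambda\lambda}=G$ and $\mathbf\Xi e_{n+1}=(e_{n+1},0,0,0)$, we have $\Gamma e_{n+1}=0$ and $\la Pe_{n+1},e_{n+1}\ra=\bar\rho\bar r$. By \eqref{eq:r}, the last component of $q_2$ is $\bar\rho(\bar R_2+\bar r\bar h)$. So the last component of $\mathsf R$ is $\bar\rho R$, where $R=\bar R_2-\la\bar k,\bar z_2\ra$. By Bayes' formula, the right side of \eqref{eq:info} is then \eqref{eq:intro}, and it involves first-order adjoint processes only.
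\end{remark}

\begin{remark}
Assumption \ref{A2} cannot be dropped. Take $n=1$, $x_0=0$, $\sigma_2=1$, $\Phi=\cos(x-Y(T))$, and all other coefficients zero. Every control is optimal, but $\mathsf d=-1$.
\end{remark}

\begin{example}\label{ex}
Let $T>1$, $M>1$, $c>0$ and $U=[1,M]\times[-1,1]$. Let $\theta=\sgn W(1)$, with $\sgn0=1$. Take
\[
h=u_1\theta\,1_{\{t>1\}},\qquad l=\big(c(u_1-1)-u_2\theta\big)1_{\{t>1\}},
\]
and all other coefficients zero. Thus $u_1$ is a costly sensor gain and $u_2$ is a guess of $\theta$. Put $Q^u(t)=\int_1^{t\vee1}u_1\,dY$. We test the control $\bar u=(1,\sgn Q)$, where $Q(t)=Y(t\vee1)-Y(1)$.

For $t\ge1$ let
\[
w(t,\xi)=\int_0^{T-t}\E\sgn(\xi+r+W(r))\,dr,\qquad 
\mathsf g(t,\xi)=\int_0^{T-t}\sqrt{\frac2{\pi r}}\,e^{-\xi^2/(2r)-r/2}\,dr .
\]
Then $w_\xi=e^{-\xi}\mathsf g$. For $\xi\neq0$ we have $w_t+\mathcal Lw=-\sgn\xi$, where
\[
\mathcal Lw=w_\xi+\tfrac12w_{\xi\xi}=\tfrac12e^{-\xi}(\mathsf g+\mathsf g_\xi).
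\]
The function $\beta(t,\xi)=\mathsf g(t,\xi)/\cosh\xi$ is continuous, with maximum $\beta^*=\mathsf g(1,0)$. Under $\mathbb P^u$, the conditional probabilities of $\theta=\pm1$ given $\F^Y_t$ are $e^{\pm Q^u}/(2\cosh Q^u)$. Since $\mathsf g$ is even in $\xi$,
\begin{equation}\label{eq:ex}
\E^u[w_\xi(t,\theta Q^u)|\F^Y_t]=\beta(t,Q^u),\qquad \E^u[\mathcal Lw(t,\theta Q^u)|\F^Y_t]=\tfrac12\beta(t,Q^u).
\end{equation}

For $t>1$ we have $\bar r=-w(t,\theta Q)$ and $\bar R_2=-\theta w_\xi(t,\theta Q)$. By the formulas in Remark \ref{rem:R}, the terms with $\bar r$ cancel in the gap, which equals $\E^{\bar u}[l^v-\bar l+\bar R_2(h^v-\bar h)]$. So \eqref{eq:quad} gives, for $\tau>1$ and $v=(v_1,v_2)$,
\[
\cE(\tau;v,1+a)=\E^{\bar u}\Big[c(v_1-1)+|\tanh Q|-v_2\tanh Q+\Big(\frac{a^2}2-(1+a)(v_1-1)\Big)\beta(\tau,Q)\Big].
\]
For $\tau<1$ it vanishes. Taking $a=0$, we see that the condition of Peng's type, and also that of \cite{MST}, holds if and only if $c\ge\beta^*$. The best choice is $a=v_1-1$, and it shows that \eqref{eq:MP} holds if and only if
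\begin{equation}\label{eq:thr}
c\ge\frac{M+1}2\,\beta^* .
\end{equation}

Condition \eqref{eq:thr} is also sufficient. Under $\mathbb P^u$ we have $d(\theta Q^u)=u_1^2dt+\theta u_1dW^u$ for $t>1$, with $u_1\ge1$, and $w_t,w_\xi,w_{\xi\xi}$ are bounded. The It\^o--Krylov formula for $w(t,\theta Q^u)$ and \eqref{eq:ex} give
\[
J(u)-J(\bar u)=\E^u\int_1^T\Big\{(u_1-1)\Big(c-\frac{u_1+1}2\beta(t,Q^u)\Big)+|\tanh Q^u|-u_2\tanh Q^u\Big\}dt .
\]
Hence $\bar u$ is optimal exactly when \eqref{eq:MP} holds, while the earlier conditions miss the threshold by the factor $(M+1)/2$. Suppose finally that equality holds in \eqref{eq:thr}. Take $v=(M,\bar u_2)$ where $\beta(\tau,Q)$ is close to $\beta^*$, and $v=\bar u$ elsewhere. This shows that no factor larger than $1/2$ is possible in \eqref{eq:info}. The whole example remains valid for $U=\{1,M\}\times\{-1,1\}$.
\end{example}

Reweighting is one way of using the information that a variation produces. For forward systems we now determine the gain from any stable family of later responses. Assumption \ref{A2} is no longer needed.

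\begin{ass}\label{A3}
$U$ is bounded, no coefficient depends on a mean, $f=\phi=\gamma=0$, $l$ does not depend on $(y,z)$, and $\sigma_1$ does not depend on $u$.
\end{ass}

Let $\bar u$ be optimal, and fix $T_0\in(0,T)$ and $v\in\mathcal A$. Put $\mathscr Y=\F^Y_{T_0}$ and $\eta(t)=\Sigma_2(t,\bar X,v)-\bar\Sigma_2(t)$. For $u\in\mathcal A$, let $u^{\eps,N}$ equal $v$ on
\[
I_{\eps,N}=\bigcup_{j=0}^{N-1}\big(jT_0/N,\,(j+\eps)T_0/N\big]
\]
and equal $u$ elsewhere.

A \emph{continuation} is an admissible control that equals $\bar u$ on $[0,T_0]$. Let $\cS$ be a countable set of continuations containing $\bar u$. Let $\cS^*$ consist of the controls $\sum_{u\in\cS}1_{\Omega_u}u$, where $(\Omega_u)$ is a $\mathscr Y$-measurable partition. We call $\cS$ \emph{stable} if every sequence in $\cS^*$ whose costs tend to $J(\bar u)$ converges to $\bar u$ in measure $dt\otimes d\mathbb P$.

For a continuation $u$ with state $X^u$ and adjoint process $(p^u,q^u)$, put $\mathsf p^u=p^u(T_0)-p(T_0)$. Its conditional regret and its sensitivity are
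\[
\Reg(u)=\E\Big[\int_{T_0}^T\delta L\,dt+\delta G\,\Big|\,\mathscr Y\Big],\qquad 
g_u(t)=\E\big[\la\mathsf p^u,\Xi(T_0)\Xi(t)^{-1}\eta(t)\ra\,\big|\,\mathscr Y\big].
\]
Optimality implies $\Reg(u)\ge0$. With a Brownian motion $B'$ independent of $B$, on an extension of $\Omega$, define
\[
\mathcal V(a)=\E\sup_{u\in\cS}\Big(a\int_0^{T_0}g_u\,dB'-\Reg(u)\Big)\ \ge0 .
\]

\begin{theorem}[\textbf{Exact Information Term}]\label{thm:exact}
Let Assumptions \ref{A1} and \ref{A3} hold, let $\bar u$ be optimal and let $\cS$ be stable. Then, as $\eps\downarrow0$,
\[
\limsup_{N\to\infty}\Big|\inf_{u\in\cS^*}J(u^{\eps,N})-J(\bar u)-\eps\int_0^{T_0}\cE(t;v(t),1)\,dt+\mathcal V\big(\sqrt{\eps(1-\eps)}\big)\Big|=o(\eps).
\]
In particular,
\begin{equation}\label{eq:KG}
\int_0^{T_0}\cE(t;v(t),1)\,dt\ \ge\ \limsup_{a\downarrow0}\frac{\mathcal V(a)}{a^2}.
\end{equation}
\end{theorem}

If every minimizing sequence of continuations converges to $\bar u$ in measure, we may take $\cS$ dense for this convergence. The infimum is then the infimum over all continuations, so \eqref{eq:KG} accounts for every re-optimization after $T_0$.

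\begin{proof}
Write $I=I_{\eps,N}$. All $O$ and $o$ symbols below are uniform in $N$. Here $k=0$, and
\[
\cE(t;v(t),1)=\E\big[H(t,\bar X,v)-\bar H+\tfrac12\la P\eta,\eta\ra\big].
\]

\emph{Step 1: no response.} Let $\bar X+\delta X$ be the state of $\bar u^{\eps,N}$, so that $\sup|\delta X|=O(s)$. The process $\delta X$ solves the forward equation in \eqref{eq:lin}, from $0$, with the extra term $1_I\eta\,dY$ and with perturbations. These are bounded by $C|\delta X|^2+C1_I(1+|\delta X|)$ in the drift and by $C|\delta X|^2+C1_I|\delta X|$ in the diffusion. Variation of constants gives
\begin{equation}\label{eq:voc}
\sup|\delta X-\Xi\,\mathsf m|=O(\eps),\qquad \mathsf m(t)=\int_0^t1_I\,\Xi^{-1}\eta\,dY .
\end{equation}

Apply Lemma \ref{lem:id} on $[0,T]$. On $I$, the integrand $\cR H$ differs from $H(t,\bar X,v)-\bar H$ by at most $K(1+|q|)|\delta X|$. The expected integral of this bound over $I$ is $o(\eps)$. Outside $I$ we use Taylor's formula as in Lemma \ref{lem:after}. Therefore
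\[
J(\bar u^{\eps,N})-J(\bar u)=\E\int_I\big(H(t,\bar X,v)-\bar H\big)dt
+\frac12\E\Big[\int_0^T\bar H_{XX}(\Xi\mathsf m,\Xi\mathsf m)dt+\bar G_{XX}(\Xi\mathsf m,\Xi\mathsf m)(T)\Big]+o(\eps).
\]
Let $\Lambda$ be the $dY$-integrand of the process $\Xi^\top P\,\Xi$ in \eqref{eq:P}. By It\^o's formula for $\la\Xi^\top P\,\Xi\mathsf m,\mathsf m\ra$, the last expectation equals
\[
\E\int_I\la P\eta,\eta\ra\,dt+2\,\E\int_I\la\Lambda\mathsf m,\Xi^{-1}\eta\ra\,dt .
\]
The second term is $o(\eps)$, since $\sup|\mathsf m|=O(s)$ and $\int_I|\Lambda|dt=o(s)$. Thus
\begin{equation}\label{eq:step1}
J(\bar u^{\eps,N})-J(\bar u)=\int_I\cE(t;v(t),1)\,dt+o(\eps).
\end{equation}
As $N\to\infty$, the integral tends to $\eps\int_0^{T_0}\cE(t;v(t),1)\,dt$.

\emph{Step 2: the best response.} Put $\chi=\delta X(T_0)$. By \eqref{eq:voc}, $\chi=\chi_0+O(\eps)$, where
\[
\chi_0=\Xi(T_0)\int_0^{T_0}(1_I-\eps)\,\varphi\,dY,\qquad \varphi=\Xi^{-1}\eta .
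\]
Let $u\in\cS^*$. Apply Lemma \ref{lem:id} on $[T_0,T]$ with $u$ as the reference control. It shows that shifting the state at $T_0$ by $\chi$ changes the remaining cost of $u$ by $\E\la p^u(T_0),\chi\ra+\mathsf r(u)$. Here $\mathsf r(u)$ is the expected Taylor remainder, and $|\mathsf r(u)|\le C\eps$ uniformly in $u$.

Suppose that $u$ depends on $(\eps,N)$ and tends to $\bar u$ in measure as $\eps\downarrow0$. By Lemma \ref{lem:est}(a), $|(X^u-\bar X,p^u-p,q^u-q)|_*=o(1)$. The change in the state caused by $\chi$ solves a linear equation whose bounded coefficients converge in measure to $\bar A_X$ and $\bar\Sigma_{i,X}$. So it equals $\Xi\,\Xi(T_0)^{-1}\chi+o(s)$, uniformly in time. The Taylor argument of Lemma \ref{lem:after} then gives $\mathsf r(u)=\frac12\E\la P(T_0)\chi,\chi\ra+o(\eps)$. The same formula holds for $\bar u$. Hence
\[
J(u^{\eps,N})-J(\bar u^{\eps,N})\qquad\text{and}\qquad J(u)-J(\bar u)+\E\la\mathsf p^u,\chi_0\ra
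\]
differ by at most $C\eps$ on $\cS^*$, and by $o(\eps)$ along controls that tend to $\bar u$.

Both expressions vanish at $\bar u$, and $|\E\la\mathsf p^u,\chi_0\ra|\le Cs$. So a control that minimizes either of them up to $\eps^2$ has $J(u)-J(\bar u)\le Cs$, and by stability it tends to $\bar u$. The two infima therefore differ by $o(\eps)$. On each set $\Omega_u$ of a partition, the regret and the adjoint value of the pasted control are those of $u$. Hence the second infimum equals
\[
\mathcal I_N(\varphi)=\E\inf_{u\in\cS}\Big(\Reg(u)+\E\big[\la\mathsf p^u,\chi_0\ra\,\big|\,\mathscr Y\big]\Big).
\]

\emph{Step 3: the limit $N\to\infty$.} Fix $\eps$ and put $a=\sqrt{\eps(1-\eps)}$. Define $\mathcal I(\varphi)$ in the same way, with $\chi_0$ replaced by $a\,\Xi(T_0)\int_0^{T_0}\varphi\,dB'$ and $\mathscr Y$ replaced by $\mathscr Y\vee\sigma(B')$. By the stochastic Fubini theorem and the symmetry of $B'$, we have $\mathcal I(\Xi^{-1}\eta)=-\mathcal V(a)$.

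The standard estimates, conditioned on $\F_{T_0}$, give
\[
\sup_{u\in\cS}|\mathsf p^u|\le C\bar\rho(T_0)\big(1+|\bar x(T_0)|^2\big).
\]
So $\mathcal I_N$ and $\mathcal I$ are Lipschitz functions of the adapted process $\varphi\in L^2(dt\otimes d\mathbb P)$, uniformly in $N$. It therefore suffices to prove $\mathcal I_N(\varphi)\to\mathcal I(\varphi)$ for a step process $\varphi$, with disjoint time intervals $J_1,\dots,J_\ell$.

In that case $\mathcal I_N(\varphi)=\E\,\psi(\omega,\xi^N)$, where $\xi^N_j=\int_{J_j}(1_I-\eps)\,dY$. The random function $\psi$ does not depend on $N$, vanishes at $0$, and has a square integrable Lipschitz constant. On $[0,T_0]$, the functions $1_I-\eps$ tend weakly to $0$ and their squares tend weakly to $a^2$. So the Gaussian pair $(B,\xi^N)$ converges in law to $(B,\xi)$, where $\xi_j=a\int_{J_j}dB'$. The first component does not change with $N$, so it may be replaced by its measurable function $\psi\in C(\R^\ell)$. By uniform integrability, $\mathcal I_N(\varphi)\to\E\,\psi(\omega,\xi)=\mathcal I(\varphi)$.

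Together with \eqref{eq:step1} and Step 2, this proves the expansion. Since $J(u^{\eps,N})\ge J(\bar u)$, inequality \eqref{eq:KG} follows.
\end{proof}

For a single alternative strategy no stability hypothesis is required.

\begin{corollary}
Let Assumptions \ref{A1} and \ref{A3} hold, and let $\bar u$ be optimal. For any continuation $u$, with $\varsigma=(\int_0^{T_0}g_u^2\,dt)^{1/2}$,
\[
\int_0^{T_0}\cE(t;v(t),1)\,dt\ \ge\ \frac14\liminf_{r\downarrow0}\frac1r\,\E\big[\varsigma\,1_{\{0<\Reg(u)\le r\varsigma\}}\big].
\]
\end{corollary}

\begin{proof}
Let $u_0$ equal $u$ on $\{\Reg(u)>0\}$ and $\bar u$ elsewhere. The set $\cS=\{\bar u,u_0\}$ is stable, because $\E[1_{\Omega_N}\Reg(u)]\to0$ forces $\mathbb P(\Omega_N\cap\{\Reg(u)>0\})\to0$. Let $\mathsf f(r)$ be the expectation in the statement, and let $\xi$ be a standard normal variable independent of $B$. Then
\[
\mathcal V(a)=\E\big[(a\varsigma\xi-\Reg(u))^+1_{\{\Reg(u)>0\}}\big]=\E\int_0^{a\xi^+}\mathsf f(r)\,dr .
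\]
Since $\frac12\E(\xi^+)^2=\frac14$, the claim follows from \eqref{eq:KG} and Fatou's lemma.
\end{proof}

\end{document}
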